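# On the Statistical Properties of a Nonparametric Procedure for Blind Image Deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract**

The blurred image of a line determines a circularly symmetric point spread function (psf). Qiu (2008) estimated the psf and the intensity of the line by fitting $J$ cosine terms to $n^2$ noisy pixels. His main theorem gives almost sure rates and normal limits for both estimators. That theorem cannot be proved at full strength, because its bound on the integrated squared error is false. We give two short counterexamples and an elementary proof of a corrected theorem. We assume that the psf is supported in a known disc, and that $J\to\infty$ with $J$ at most a small multiple of $n$. The stated rate for the intensity then holds, and so does its normal limit when $J$ is at least of order $n^{2/3}$. Under an extra smoothness condition at the origin, the normal limit for the psf holds in that same range, and the error bound holds once its variance term is replaced by $O(J^2n^{-2}\log n)$. This term is sharp up to the logarithm.

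**Key Words:** Abel transform; Asymptotic normality; Cosine series; Image deblurring; Least squares estimation; Line edges; Point spread function.

## 1 Introduction

An observed image is commonly modeled as the true image convolved with a *point spread function* (psf) $h$, plus noise. When $h$ is unknown, restoration needs some information about the true image. Hall and Qiu (2007), for instance, estimate $h$ from a known test pattern.

Qiu (2008) uses a line on a uniform background. He expands a circularly symmetric $h$ in a cosine series and estimates its first $J$ coefficients, along with the intensity $A$ of the line, by least squares (LS). His Theorem 3.1 makes four assertions, reproduced as (Q1)–(Q4) in Section 3. Its proof is given in outline, and we know of no later proof or correction.

The cross section of a blurred line is the Abel transform of the psf. Inverting this transform amplifies noise (cf., Gorenflo and Vessella 1991, Hall *et al.* 2003), and the outline does not account for this. In consequence, *the theorem is false as stated, and it has no proof at full strength, simple or otherwise.*

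In this paper, we disprove (Q1), replace it by a valid bound, and prove (Q2)–(Q4) under explicit restrictions on $J$. For (Q2), and for the bias term in (Q1), we also assume more smoothness at the origin. The proof is longer than the published outline, which treats neither the conditioning of the design matrix nor the effect of truncation on the LS fit. Apart from textbook facts, it quotes only one exponential inequality, due to Bercu and Touati (2008).

The general ideas are not new. Pairing a stability inequality with an approximation inequality is the standard analysis of projection methods (Natterer 1977, Mathé and Pereverzev 2001). Gröchenig (2020) gives a version for sampled data. Our approximation step uses a Jackson kernel (cf., DeVore and Lorentz 1993). Bounding the bias of a linear functional by a product of two approximation errors is the Aubin–Nitsche device, also familiar in series estimation (e.g., Newey 1994). The particular inequalities needed here are proved below.

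The estimators are described in Section 2, and the corrected theorem is stated in Section 3. Section 4 gives the counterexamples, and Section 5 some remarks. The theorem is proved in Appendix A.

## 2 Nonparametric estimation of the point spread function

Section 2.1 sets up the model and the estimators. Section 2.2 records two facts used in both the counterexamples and the proof. Throughout, $C$ and $c$ denote positive constants that do not depend on $n$ or $J$.

### 2.1 The model and the estimators

The true image is $f(x,y)=A\delta_{0.5}(y)$ with $A>0$, and the data are
$$Z_{ij}=h\otimes f(i/n,j/n)+\varepsilon_{ij},\qquad i,j=1,\ldots,n.$$
Qiu's estimator is defined for a psf on the disc $\mathcal D=\{x^2+y^2\le r^2\}$. We take $r$ to be known, with $r\le 1/2$ so that the blurred line lies in the observed region. We read the assumptions of his theorem as follows.

**(H)** The psf $h$ is a circularly symmetric density on $\mathcal D$, differentiable at every point, with $\iint_{\mathcal D}|\nabla h|^2<\infty$. The errors belong to one infinite i.i.d. array with mean $0$ and variance $\sigma^2\in(0,\infty)$.

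Write $h(x,y)=\xi(s)$, where $s=(x^2+y^2)/r^2$. Symmetry forces $\nabla h(0,0)=0$, and $\iint|\nabla h|^2=4\pi\int_0^1s\,\xi'(s)^2ds$. Thus (H) gives
$$\xi(s)-\xi(0)=o(\sqrt s)\ \text{ as }s\to0,\qquad \int_0^1 s\,\xi'(s)^2ds<\infty. \tag{2.1}$$
On each $[a,1]$ with $a>0$, the function $\xi$ is everywhere differentiable with integrable derivative, hence absolutely continuous.

Functions on $[0,1]$ are extended by zero to $(1,\infty)$, and $\|\cdot\|$ is the norm of $L^2(0,\infty)$. Define
$$Tg(v)=\int_0^\infty \frac{g(v+u)}{\sqrt u}\,du,\qquad Ug(v)=\int_v^\infty g,\qquad \ell(g)=\pi r^2\int_0^1g.$$
Then $\ell(\xi)=1$, and Fubini's theorem gives Abel's identity $T^2=\pi U$. Put
$$\Delta=\frac1{rn},\qquad t_j=(j-n/2)\Delta,\qquad v_j=t_j^2,\qquad \langle F,G\rangle_n=\Delta\sum_{j=1}^nF(v_j)G(v_j),$$
and let $\|\cdot\|_n$ be the associated seminorm. Averaging the data over $i$ gives
$$\overline Z_j=Ar\,T\xi(v_j)+\overline\varepsilon_j.$$

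Let $V_J$ be the span of $b_k(s)=\cos(k\pi s)$, $0\le k<J$. The design matrix is $\mathbf B=(rTb_k(v_j))_{j,k}$. When $\mathbf B'\mathbf B$ is invertible, let $\widehat g$ minimize $\sum_j\{\overline Z_j-rTg(v_j)\}^2$ over $g\in V_J$. Qiu's estimators are
$$\widehat A=\ell(\widehat g),\qquad \widehat h(x,y)=\widehat\xi(s),\qquad\text{where }\ \widehat\xi=\widehat g/\widehat A.$$
The integrated squared error is $\mathrm{ISE}=\iint_{\mathcal D}(\widehat h-h)^2=\pi r^2\|\widehat\xi-\xi\|^2$.

By linearity, $\widehat g=A(\xi+\beta)+\nu$, where $A(\xi+\beta)$ is the fit to noise-free data and $\nu$ is the fit to the noise alone. Therefore
$$\widehat A-A=A\ell(\beta)+\ell(\nu),\qquad \widehat\xi-\xi=\frac{A\beta+\nu-(\widehat A-A)\xi}{\widehat A}. \tag{2.2}$$

### 2.2 Two basic facts

Let $\lambda$ be a nonzero linear functional on $V_J$. Put $\boldsymbol\lambda=(\lambda(b_k))_k$ and
$$\kappa(\lambda)=\max_{0\ne p\in V_J}\frac{|\lambda(p)|}{\|Tp\|_n}.$$
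Since $\boldsymbol\lambda'(\mathbf B'\mathbf B)^{-1}\boldsymbol\lambda=\max_{\mathbf c\neq0}(\boldsymbol\lambda'\mathbf c)^2/|\mathbf B\mathbf c|^2$, we have
$$\operatorname{Var}\lambda(\nu)=\frac{\sigma^2}{n}\boldsymbol\lambda'(\mathbf B'\mathbf B)^{-1}\boldsymbol\lambda=\frac{\sigma^2\kappa(\lambda)^2}{r^3n^2}. \tag{2.3}$$

The variable $\lambda(\nu)$ is a weighted sum of the $\varepsilon_{ij}$ whose weights do not depend on $i$. So no summand carries more than a fraction $1/n$ of the variance. The Lindeberg sum at level $\eta$ is thus at most $\sigma^{-2}E[\varepsilon_{11}^2;|\varepsilon_{11}|>\eta\sigma\sqrt n]$, which tends to zero. This gives the first fact: for every sequence of nonzero functionals $\lambda=\lambda_n$,
$$\lambda(\nu)/\operatorname{sd}\lambda(\nu)\xrightarrow{D}N(0,1). \tag{2.4}$$

The second fact is an integration by parts. For bounded $g$ and $\delta>0$,
$$Tg(v)=\int_0^\delta\frac{g(v+u)}{\sqrt u}\,du+\frac{Ug(v+\delta)}{\sqrt\delta}-\frac12\int_\delta^\infty\frac{Ug(v+u)}{u^{3/2}}\,du. \tag{2.5}$$

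## 3 Statistical Properties

By (2.3), Qiu's normalizing constants are $\sigma_{n,\widehat A}=\operatorname{sd}\ell(\nu)$ and $\sigma_{n,\widehat h(x,y)}=A^{-1}\operatorname{sd}\nu(s)$. His theorem asserts the following, with no condition on $J$:

$$\mathrm{ISE}=O(J^{-2})+o\big(Jn^{-2}[\log(J^{1/2}n^{-1})]^2\big)\quad\text{a.s.}, \tag{Q1}$$
$$\{\widehat h(x,y)-h(x,y)\}/\sigma_{n,\widehat h(x,y)}\xrightarrow{D}N(0,1)\quad\text{for every }(x,y)\in\mathcal D, \tag{Q2}$$
$$\widehat A-A=O(J^{-1})+o\big(J^{1/2}n^{-1}|\log(J^{1/2}n^{-1})|\big)\quad\text{a.s.}, \tag{Q3}$$
$$(\widehat A-A)/\sigma_{n,\widehat A}\xrightarrow{D}N(0,1). \tag{Q4}$$

Some condition on $J$ is unavoidable. When $J=1$, $\widehat h$ is nonrandom and (Q2) fails. When $J>rn+1$, $\mathbf B$ has fewer than $J$ distinct nonzero rows and the estimators are undefined.

Parts of the corrected theorem also use the condition

**(S)** $\ \iint_{\mathcal D}|\nabla h|^2(x^2+y^2)^{-3/2}\,dxdy<\infty$, or equivalently $\int_0^1s^{-1/2}\xi'(s)^2ds<\infty$.

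Given (H), this restricts $h$ only near the origin. It holds, for example, when $h$ is twice differentiable there.

**Theorem 3.1** *There is an absolute constant $\gamma\in(0,1]$ with the following property. Assume (H), and let $J\to\infty$ with $J\le\gamma rn$. Then $\mathbf B'\mathbf B$ is invertible, and:*

*(i) $\widehat A-A=o(J^{-1})+O(n^{-1}\sqrt{J\log n})$ a.s. In particular, (Q3) holds.*

*(ii) $\mathrm{ISE}=o(J^{-1})+O(J^2n^{-2}\log n)$ a.s. If (S) holds, then*
$$\mathrm{ISE}=O(J^{-2})+O(J^2n^{-2}\log n)\quad\text{a.s.} \tag{3.1}$$

*(iii) If $n^{2/3}=O(J)$, then (Q4) holds.*

*(iv) If $n^{2/3}=O(J)$ and (S) holds, then (Q2) holds.*

Part (i) is sharper than (Q3), because $|\log(J^{1/2}n^{-1})|\ge\frac12\log n$. Parts (iii) and (iv) cover the order $J\asymp n^{2/3}$ discussed by Qiu.

Under (S), the bound (3.1) recovers (Q1) when $J^4\log n=O(n^2)$. It is smallest at $J\asymp n^{1/2}(\log n)^{-1/4}$, where it equals $O(n^{-1}\sqrt{\log n})$.

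## 4 Two Counterexamples

We now show that each term of (Q1) is too small. In both examples, the errors may have any distribution allowed by (H).

### 4.1 The variance term

Take $\xi(s)=(1+\cos\pi s)/(\pi r^2)$. This psf is infinitely differentiable on $\mathcal D$ and satisfies (H) and (S).

**Proposition 4.1** *For this psf, let $J\to\infty$ with $J\le\gamma rn$. For each $\eta>0$ there is $c_\eta>0$ such that*
$$\liminf_{n\to\infty}P(\mathrm{ISE}\ge c_\eta J^2n^{-2})\ge1-2\eta.$$
*If also $J/\sqrt n\to\infty$, then the relation in (Q1) holds with probability zero.*

**Proof.** For $k\ge1$ we have $|Ub_k|\le1/(k\pi)$. So (2.5) with $\delta=1/k$ gives $|Tb_k|\le3k^{-1/2}$, and hence $\|Tb_k\|_n\le Ck^{-1/2}$.

Let $\nu_k$ be the coefficient of $b_k$ in $\nu$. Taking $p=b_k$ in the definition of $\kappa$, we get from (2.3) that
$$\operatorname{sd}\nu_k\ge c\sqrt k/n. \tag{4.1}$$

Since (2.4) holds along every sequence $k=k_n$, we have $\max_kP(|\nu_k|\le\eta\operatorname{sd}\nu_k)\le\eta$ for large $n$. By Markov's inequality, with probability at least $1-2\eta$, at least half of the indices $k\in[J/2,J)$ satisfy $|\nu_k|>\eta\operatorname{sd}\nu_k$.

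Here $\beta=0$, and $\xi$ has no coefficients beyond $k=1$. On the event just described, for large $n$,
$$\widehat A^2\,\mathrm{ISE}\ge\frac{\pi r^2}{2}\sum_{J/2\le k<J}\nu_k^2\ge c\eta^2J^2n^{-2}.$$
The first claim follows because $\widehat A\to A$ a.s., by Theorem 3.1(i).

If $J/\sqrt n\to\infty$, the relation in (Q1) implies $n^2J^{-2}\,\mathrm{ISE}\to0$. By Fatou's lemma, this event has probability at most $2\eta$, for every $\eta>0$. ∎

The convergence $\widehat A\to A$ is also part of (Q3). So the refutation of the original theorem does not depend on Appendix A.

At $J\asymp n^{2/3}$, the ISE is at least of order $n^{-2/3}$ in probability, against the claimed $n^{-4/3}(\log n)^2$. The published outline assigns the order $o(n^{-1}\log n)$ to the errors of all $J$ coefficients, which is incompatible with (4.1) and (2.4).

### 4.2 The bias term

Take $\xi(s)=c\{2+s^{2/3}\sin(s^{-1/2})\}$ with $\xi(0)=2c$, where $c$ makes $\ell(\xi)=1$. Then $\xi(s)-\xi(0)=O(s^{2/3})$ and $|\xi'(s)|\le Cs^{-5/6}$, so (H) holds.

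**Proposition 4.2** *For this psf and $J=\lfloor n^{1/3}\rfloor$, the relation in (Q1) fails for every realization of the errors.*

**Proof.** Here (Q1) says that $\mathrm{ISE}=O(J^{-2})$. Suppose this holds. Since $\widehat\xi\in V_J$ and $J$ takes every positive integer value, the cosine coefficients of $\xi$ satisfy $\sum_{k\ge N}c_k^2\le CN^{-2}$. By the Cauchy–Schwarz inequality, $\sum_{N\le k<2N}|c_k|\le CN^{-1/2}$. Therefore
$$|\xi(s)-\xi(s')|\le C\sum_{i\ge0}2^{-i/2}\min(1,2^i|s-s'|)\le C|s-s'|^{1/2}.$$
At consecutive points of the sequence $s_i=(i\pi+\pi/2)^{-2}$, the left side is of order $i^{-4/3}$ and the right side is of order $i^{-3/2}$. This is a contradiction. ∎

## 5 Concluding Remarks

Up to logarithms, the variance term $Jn^{-2}$ in (Q1) describes the fitted cross section of the blurred line. Passing from the cross section to the psf costs another factor $J$. The intensity is the integral of the cross section, so its estimator avoids this cost.

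Proposition 4.2 shows that a squared bias of order $J^{-2}$ needs more than (H). We do not claim that (S) is the weakest sufficient condition. In particular, we leave open whether $\xi'\in L^2(0,1)$ suffices for (3.1). We also do not show that the conditions in (iii) and (iv) are necessary, and we do not treat data-driven choices of $r$ and $J$.

## Appendix

## A Proof of Theorem 3.1

Throughout, $J\Delta\le\gamma\le1$. We use the elementary bounds
$$\|p'\|\le\pi J\|p\|,\qquad \sup|p|\le\sqrt{2J}\,\|p\|\qquad(p\in V_J), \tag{A.1}$$
where $p'$ is the derivative on $(0,1)$. We write $\chi$ for the indicator of $[0,1]$. The constants $C$ in Lemmas A.1, A.2 and A.4(a),(b) are absolute.

### A.1 Stability and noise

**Lemma A.1** *If $\gamma$ is small enough, then $\|p\|+\sup|Tp|\le C\sqrt J\,\|Tp\|_n$ for all $p\in V_J$. In particular, $\mathbf B'\mathbf B$ is invertible.*

**Proof.** Let $F=Tp$ and $D_a(u)=u^{-1/2}-(u-a)^{-1/2}1_{\{u>a\}}$. For bounded $g$,
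$$Tg(v)-Tg(v+a)=\int_0^\infty D_a(u)g(v+u)\,du,\qquad\int_0^\infty|D_a|=4\sqrt a. \tag{A.2}$$

Apply this to $g=F$ and use $TF=\pi Up$. By Minkowski's inequality, the moving average $p_a(v)=a^{-1}\int_v^{v+a}p$ satisfies $\|p_a\|\le4\|F\|/(\pi\sqrt a)$. Also,
$$\|p-p_a\|\le a\|p'\|+\sqrt a\,|p(1)|,$$
where the last term accounts for the jump at $1$. For $a=1/(32J)$, the right side is at most $\|p\|/2$ by (A.1). Hence
$$\|p\|\le C\sqrt J\,\|F\|. \tag{A.3}$$

Next let $\omega_\delta(v)=\sup_{0\le a\le\delta}|F(v)-F(v+a)|$. For $a\le\delta$ and $u>2\delta$, we have $|D_a(u)|\le2\delta u^{-3/2}$. So (A.2) with $g=p$ gives
$$\omega_\delta(v)\le4\sqrt\delta\sup_{[v,v+2\delta]}|p|+2\delta\int_{2\delta}^\infty u^{-3/2}|p(v+u)|\,du.$$
The supremum is at most $|p(v)|+\int_v^{v+2\delta}|p'|$, and also at most $\sqrt{2J}\|p\|$. For $\delta\le3/J$, the Minkowski and Cauchy–Schwarz inequalities therefore give, respectively,
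$$\|\omega_\delta\|\le C\sqrt\delta\,\|p\|,\qquad\sup\omega_\delta\le C\|p\|. \tag{A.4}$$

Every $v\in[0,1]$ lies in some interval $[v_j-3\Delta,v_j]$: take the smallest $t_j\ge\sqrt v$. Thus, by (A.3) and (A.4),
$$\|F\|\le\sqrt3\,\|F\|_n+\|\omega_{3\Delta}\|\le\sqrt3\,\|F\|_n+C\sqrt{J\Delta}\,\|F\|.$$
Fix $\gamma$ so that the last term is at most $\|F\|/2$. Then $\|F\|\le C\|F\|_n$, and (A.3) gives the bound on $\|p\|$. Finally,
$$|F(v)|\le J\int_v^{v+1/J}|F|+\omega_{1/J}(v)\le\sqrt J\,\|F\|+C\|p\|\le C\sqrt J\,\|F\|_n.\qquad∎$$

**Lemma A.2** *If $g$ is bounded on $[0,1]$ and locally absolutely continuous on $(0,1]$, then*
$$\Big|\langle\chi,Tg\rangle_n-\pi\int_0^1g\Big|\le C\Delta^{3/2}\Big(|g(1)|+\int_0^1s^{1/4}|g'(s)|\,ds\Big).$$
*Consequently, $|\ell(p)|\le C\|Tp\|_n$ for all $p\in V_J$.*

**Proof.** The left side is $|\int_0^1gR'|$, where $R(s)=2\Delta\sum_j(s-t_j^2)_+^{1/2}-\pi s$. By integration by parts, it suffices to show that $|R(s)|\le C\Delta^{3/2}s^{1/4}$.

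Now $R(s)$ is the error of the midpoint rule, with cells of length $\Delta$, for the function $\varphi(t)=2(s-t^2)_+^{1/2}$. A bounded number of cells lie within distance $\Delta$ of $\pm\sqrt s$, and on these $\varphi\le Cs^{1/4}\Delta^{1/2}$. On a cell inside $(-\sqrt s,\sqrt s)$ at distance at least $i\Delta$ from both ends,
$$|\varphi''(t)|=2s(s-t^2)^{-3/2}\le2s^{1/4}(i\Delta)^{-3/2}.$$
The error on that cell is at most $\Delta^3\sup|\varphi''|\le2\Delta^{3/2}s^{1/4}i^{-3/2}$. Summing over $i\ge1$ proves the bound on $R$.

For $g=p\in V_J$, (A.1) and Lemma A.1 bound the right side in the lemma by $C(J\Delta)^{3/2}\|Tp\|_n$. The last claim follows because $\|\chi\|_n^2\le2+\Delta\le3$. ∎

**Lemma A.3** $\ \|T\nu\|_n^2=O(Jn^{-2}\log n)$ *a.s.*

**Proof.** We use Theorem 2.1 of Bercu and Touati (2008) in the following form. If $X_1,\ldots,X_N$ are independent, with mean zero and finite variances, then for all $x,y>0$,
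$$P\Big(\Big|\sum X_i\Big|\ge x,\ \sum(X_i^2+EX_i^2)\le y\Big)\le2e^{-x^2/(2y)}.$$

Let $w_1,\ldots,w_J\in\mathbb R^n$ be an orthonormal basis of the column space of $\mathbf B$, and put
$$M_k=\sum_{i,j}w_{kj}\varepsilon_{ij},\qquad W_k=\sum_{i,j}w_{kj}^2(\varepsilon_{ij}^2+\sigma^2).$$
By Lemma A.1,
$$\sum_kw_{kj}^2=\max_{0\ne p\in V_J}\frac{\Delta\,Tp(v_j)^2}{\|Tp\|_n^2}\le CJ\Delta.$$
The strong law of large numbers then gives $\sum_kW_k=O(Jn)$ a.s.

Each event $\{M_k^2\ge12y\log n,\ W_k\le y\}$ has probability at most $2n^{-6}$. Their union over $k\le J$ and integers $1\le y\le n^3$ has probability at most $2n^{-2}$. Apply the Borel–Cantelli lemma and take $y=\lfloor W_k\rfloor+1$. Almost surely, for all large $n$ and all $k$, we get $M_k^2\le12(W_k+1)\log n$. Hence
$$r^2\|T\nu\|_n^2=\Delta n^{-2}\sum_kM_k^2=O(Jn^{-2}\log n).\qquad∎$$

### A.2 Approximation

Let $Q_m=[(m-1)/J,m/J]$ for $1\le m\le J$. For $a\in\mathbb R^J$, define
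$$|a|_*^2=\sum_m(Jm)^{-1/2}a_m^2,\qquad(Sa)_m=\sum_{i=1}^J(1+|i-m|)^{-3/2}a_i.$$
Since $m^{-1/4}\le i^{-1/4}(1+|i-m|)^{1/4}$, Young's convolution inequality gives $|Sa|_*\le C|a|_*$.

For a bounded measurable $g$ on $[0,1]$, let $o_m=\sup_{Q_m}g-\inf_{Q_m}g$, and put
$$[g]=\big|(\sup\nolimits_{Q_m}|g|)_m\big|_*,\qquad\rho(g)=|(o_m)_m|_*.$$
The set $\{t:t^2\in Q_m\}$ is a union of two intervals of length at most $(Jm)^{-1/2}$. Also, $\Delta\le1/J\le(Jm)^{-1/2}$. It follows that
$$\|g\|\le[g],\qquad\|g\|_n\le2[g]. \tag{A.5}$$

**Lemma A.4** *Let $g$ be bounded and measurable on $[0,1]$.*

*(a) $\|Tg\|_n\le CJ^{-1/2}([g]+J[Ug])$.*

*(b) There is $p\in V_J$ such that $e=g-p$ satisfies $\ell(e)=0$, $\sup|e|\le C\max_mo_m$, and*
$$[e]+J^{-1}\|p'\|+\sqrt J\,\|Te\|_n\le C\rho(g).$$

*(c) If $g$ is absolutely continuous, then $\rho(g)^2\le J^{-2}\int_0^1s^{-1/2}g'(s)^2ds$. Under (H), $\rho(\xi)^2=o(J^{-1})$.*

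**Proof.** (a) Let $a_m=\sup_{Q_m}|g|+J\sup_{Q_m}|Ug|$. With $\delta=1/J$, each term in (2.5) is bounded on $Q_m$ by $CJ^{-1/2}(Sa)_m$. Now use (A.5) and the bound on $S$.

(b) Let $K$ be the probability density proportional to $\{\sin(u/2)/u\}^6$. It is even, both $K$ and $K'$ are $O(|u|^{-6})$, and its Fourier transform vanishes outside $[-3,3]$. Let $\widetilde g$ be the even $2$-periodic extension of $g$, and define
$$p(v)=\int K(u)\,\widetilde g(v+u/J)\,du.$$
This operation multiplies the $k$th cosine coefficient by $\int K(u)\cos(k\pi u/J)\,du$. So $p\in V_J$ and $\ell(e)=0$.

Write $d_v(u)=\widetilde g(v+u/J)-g(v)$. For $v\in[0,1]$,
$$e(v)=-\int Kd_v,\qquad p'(v)=-J\int K'd_v,\qquad Ue(v)=\frac1J\int K(u)\int_0^ud_v(z)\,dz\,du.$$
The third identity uses the symmetry of $K$ about $0$ and of $\widetilde g$ about $1$.

For $v\in Q_m$,
$$|d_v(u)|\le\sum_{|i-m|\le|u|+1}o_i\le(2+|u|)^{3/2}(So)_m.$$
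Hence $|e|+J^{-1}|p'|+J|Ue|\le C(So)_m$ on $Q_m$. The claims follow from this bound, (A.5), and part (a) applied to $e$.

(c) The first claim follows from $o_m^2\le J^{-1}\int_{Q_m}g'^2$ and the fact that $s\le m/J$ on $Q_m$.

For the second, fix $L\ge1$ and let $M=\lceil LJ^{1/3}\rceil$. By (2.1), $o_m^2=o(m/J)$ uniformly in $m\le M$. These cells contribute $o((M/J)^{3/2})=o(J^{-1})$ to $\rho(\xi)^2$.

For $m>M$, the Cauchy–Schwarz inequality gives $o_m^2\le(m-1)^{-1}\int_{Q_m}s\,\xi'^2$. These cells contribute at most $CJ^{-1/2}M^{-3/2}\le CL^{-3/2}J^{-1}$. Since $L$ is arbitrary, the claim follows. ∎

### A.3 Proof of parts (i)–(iv)

Apply Lemma A.4(b) to $\xi$, giving $\xi=p+e$, and write $\rho=\rho(\xi)$. The LS fit reproduces $V_J$. Therefore $\beta=q-e$, where $q\in V_J$ and $Tq$ is the orthogonal projection of $Te$ onto $TV_J$ with respect to $\langle\cdot,\cdot\rangle_n$. In particular, $T\beta$ is orthogonal to $TV_J$. By Lemmas A.4(b) and A.1,
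$$\|Tq\|_n+\|T\beta\|_n\le2\|Te\|_n\le C\rho/\sqrt J,\qquad\|q\|+[e]\le C\rho. \tag{A.6}$$

**Part (i).** Since $\ell(e)=0$, (2.2) and Lemma A.2 give
$$|\widehat A-A|\le C(\|Tq\|_n+\|T\nu\|_n).$$
The first term is $o(J^{-1})$ by (A.6) and Lemma A.4(c). The second is bounded by Lemma A.3.

**Part (ii).** By (i), $\widehat A\to A$ a.s. So, almost surely for large $n$, (2.2), (A.6) and Lemma A.1 give
$$\|\widehat\xi-\xi\|\le C(\|\beta\|+\|\nu\|)\le C(\rho+\sqrt J\,\|T\nu\|_n).$$
Now apply Lemmas A.3 and A.4(c).

**Part (iii).** We have $c\le\kappa(\ell)\le C$. The lower bound comes from testing on $b_0$, and the upper bound from Lemma A.2. Thus $\sigma_{n,\widehat A}\asymp1/n$. By (2.2) and (2.4), it remains to show that $\ell(\beta)=o(1/n)$.

We first approximate $\chi$ from $TV_J$. For $v\in[0,1]$, put $z=1+J(1-v)$ and
$$\psi(v)=\pi^{-1}\sqrt J\,(z^{-1/2}+z^{-3/2}).$$
The substitution $Ju=z\sin^2\theta$ gives
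$$T\psi(v)=1-\frac{2\alpha-\sin2\alpha}{\pi},\qquad\alpha=\arcsin z^{-1/2}.$$
So on $Q_m$, both $|\chi-T\psi|$ and $J^{-1/2}$ times the oscillation of $\psi$ are at most $C(1+J-m)^{-3/2}$.

The sequence $(1+J-m)^{-3/2}$ equals $S(0,\ldots,0,1)$, whose $|\cdot|_*$-norm is at most $CJ^{-1/2}$. Hence $\|\chi-T\psi\|_n\le CJ^{-1/2}$ and $\rho(\psi)\le C$. By Lemma A.4(b), some $p_1\in V_J$ satisfies $\|\chi-Tp_1\|_n\le CJ^{-1/2}$. Orthogonality and (A.6) now give
$$|\langle\chi,T\beta\rangle_n|=|\langle\chi-Tp_1,T\beta\rangle_n|\le C\rho/J.$$

Next, $|\beta(1)|\le\sqrt{2J}\|q\|+\sqrt J[e]\le C\sqrt J\rho$. By (2.1) and the Cauchy–Schwarz inequality, $\int_0^1s^{1/4}|\xi'|<\infty$. Since $\beta=p+q-\xi$,
$$\int_0^1s^{1/4}|\beta'|\le\|p'\|+\|q'\|+C\le C(1+J\rho).$$
Lemma A.2 and $\rho=o(J^{-1/2})$ yield
$$|\ell(\beta)|\le C\rho/J+Cn^{-3/2}(1+J\rho)=o(J^{-3/2})+o(n^{-3/2}J^{1/2}).$$
Both terms are $o(1/n)$, because $n^{2/3}=O(J)$ and $J\le n$.

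**Part (iv).** Fix $s\in[0,1]$, and choose $m$ with $s\in Q_m$. Let $\kappa_s$ be the value of $\kappa$ for evaluation at $s$. We claim that, for large $J$,
$$\kappa_s\ge c\sqrt J\,(Jm)^{1/4}. \tag{A.7}$$

Let $\phi(z)=(1-z)_+(1-3z)$, so that $\phi(0)=1$ and $\int_0^1\phi=0$. Define $g(v)=\phi(J|v-s|/L)$ on $[0,1]$, and let $p_2$ be its approximation from Lemma A.4(b). The oscillation of $g$ on each cell is at most $4/L$. We may therefore fix an absolute constant $L$ for which $p_2(s)\ge1/2$.

For large $J$, we have $\int_0^1g=0$, including when $s$ is $0$ or $1$. Then $g$ and $Ug$ vanish on every $Q_i$ with $|i-m|>L+1$, while $|g|\le1$ and $|Ug|\le2L/J$. On the remaining cells, $m\le(L+2)i$. Hence
$$[g]+J[Ug]+\rho(g)\le C(Jm)^{-1/4}.$$
Parts (a) and (b) of Lemma A.4 give $\|Tp_2\|_n\le CJ^{-1/2}(Jm)^{-1/4}$, which proves (A.7).

By (A.6), (A.7) and Lemma A.4(c),
$$|\beta(s)|\le\kappa_s\|Tq\|_n+(Jm)^{1/4}[e]\le\frac{C\kappa_s\rho}{\sqrt J}\le\frac{C\kappa_s}{J^{3/2}}\Big(\int_0^1v^{-1/2}\xi'(v)^2dv\Big)^{1/2}.$$
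This deterministic bound holds for every absolutely continuous $\xi$, with the same $C$.

Subtracting a fixed cosine polynomial from $\xi$ leaves $\beta$ unchanged for large $J$. The derivatives of cosine polynomials are the sine polynomials. These are dense in $L^2((0,1),v^{-1/2}dv)$, since they uniformly approximate smooth functions with compact support in $(0,1)$. Under (S), the last integral can therefore be made arbitrarily small. It follows that
$$\beta(s)=o(\kappa_sJ^{-3/2})=o(\kappa_s/n).$$

By (2.3), $\sigma_{n,\widehat h(x,y)}\asymp\kappa_s/n$. By (iii) and (A.7), $\widehat A-A=O_P(1/n)=o_P(\kappa_s/n)$. So (2.2) becomes
$$\frac{\widehat h(x,y)-h(x,y)}{\sigma_{n,\widehat h(x,y)}}=\frac A{\widehat A}\cdot\frac{\nu(s)}{\operatorname{sd}\nu(s)}+o_P(1).$$
Assertion (Q2) follows from (2.4) and Slutsky's theorem. ∎
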